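# Optimal Recovery of the Normal-data Distribution from Contaminated Data without Disjoint Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are often trained on a large contaminated dataset and two small clean datasets of normal and anomalous samples. Lv et al. (2024) proved that an adversarial objective built from these three sources is minimized by the normal-data distribution. Their theorem requires disjoint normal and anomalous supports, covers two divergences, and treats all three distributions as exactly known. In this paper, we remove these restrictions. We first prove an error bound for their objective that holds for every strictly convex $f$-divergence, for overlapping supports and for estimated inputs. We also show that overlap can leave this objective biased even with infinite data. We then propose an adversarial estimator without this bias and, for Hölder densities of any smoothness, determine the minimax $L^1$ error of the problem. The upper and lower bounds match up to constants, jointly in the three sample sizes, the contamination level and the overlap. The estimator needs neither the mixing proportion nor the overlap. Finally, we obtain the minimax rate under disjoint supports when some anomaly types are never collected.

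## 1. Introduction

Most anomaly detectors learn what normal data look like and flag whatever departs from it. When the training set contains unlabeled anomalies, the detector learns those as well. Cleaning a large dataset is expensive, but a few verified normal samples and a few verified anomalies can usually be obtained. The question is how much of the damage these small datasets can undo.

In (Lv et al., 2024), the three datasets and a generator are combined into two mixtures, and the $f$-divergence between the mixtures is minimized. The main theorem of that work says that the optimal generator is the normal-data distribution under three conditions: the normal and anomalous supports are disjoint, the collected anomalies receive enough weight, and the divergence is Pearson $\chi^2$ or reverse KL. Its attraction is that only an upper bound on the contamination is needed.

However, the theorem says nothing once the supports overlap, even slightly. It also concerns population distributions, whereas the difficulty of the problem is that the clean datasets are small. It therefore cannot tell us how many clean samples are needed, or whether the contaminated data help at all.

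In this paper, we first turn that theorem into a quantitative bound with no support assumption, and we characterize exactly when its conclusion holds. Our main result, Theorem 3.2, then gives the best error that any method can achieve from finite samples, together with an estimator that achieves it.

As an example, take $s$-smooth densities in dimension $d$, a fixed contamination level, $N$ contaminated samples and $n\le N$ clean samples of each kind. If the two densities share mass at most $w$, the optimal $L^1$ error is of order

$$N^{-\frac{s}{2s+d}}+n^{-\frac{s}{s+d}}+(w/n)^{\frac{s}{2s+d}}. \tag{1}$$

Thus the contaminated dataset is as good as a clean one of the same size if and only if $n\gtrsim N^{(s+d)/(2s+d)}+wN$. Our results are statistical. We report no experiments and do not claim that the optimal estimator is efficiently computable.

## 2. Related Work

One line of work teaches a generator what to avoid. Sinha et al. (2021) mix negative samples into the generator's side of an $f$-divergence, with a clean training set. For contaminated training sets, Tian et al. (2023) prove recovery either under disjoint supports, or under arbitrary overlap with the mixing proportion known exactly. Lv et al. (2024) add a normal dataset and a label-flipping mechanism. These are population-level guarantees. The minimizer of an $f$-divergence over one component of a mixture was found for AdaGAN (Tolstikhin et al., 2017), and we use that formula in Theorem 3.1. Recently, Gligić & Farahi (2026) used audited labels and proxy scores to estimate a kernel discrepancy to the clean component consistently.

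Another line studies mixture components directly. Identifiability and consistent decontamination are treated in (Blanchard et al., 2010; Katz-Samuels et al., 2019). Rates are known for contaminated density estimation without clean data (Liu & Gao, 2019) and for mixtures with one known component (Chagny et al., 2020). The closest minimax result we know is that of Fan et al. (2026), who demix smooth densities from groups of comparable size. For a fixed number of components, they obtain the classical rate of the pooled sample. In our problem the groups have very different sizes, and the overlap decides whether the pooled rate is attainable. To our knowledge, this dependence has not been determined before.

Several of our ingredients are classical.

- The idea that labels are needed only to name separated components appears in semi-supervised classification (Castelli & Cover, 1995; Rigollet, 2007; Singh et al., 2008).
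- The exponent $s/(s+d)$ is known from Hellinger estimation and from estimation in low-density regions (Birgé, 1986; Patschkowski & Rohde, 2016).
- Our estimator minimizes a functional over a confidence set, as in (Donoho, 1988). It uses least-squares discriminators (Mao et al., 2017) and one Scheffé set (Devroye & Lugosi, 2001).
- The lower bounds use Assouad's method (Tsybakov, 2009).

## 3. Method

### 3.1. Problem Formulation

Let $p^+$ and $p^-$ be the normal and anomalous densities, and let

$$m=\pi p^++(1-\pi)p^-$$

be the contaminated density, with $\pi$ unknown. We observe three independent i.i.d. datasets: $\mathcal X$ of size $N\ge1$ from $m$, $\mathcal X^+$ of size $M\le N$ from $p^+$, and $\mathcal X^-$ of size $K$ from $p^-$. Both $M=0$ and $K=0$ are allowed. The goal is to estimate $p^+$ in $L^1$.

We write $\varphi(U)=\int_U\varphi$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The *overlap* of two densities is

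$$\omega(p,q)=\int\min(p,q)\in[0,1].$$

It vanishes when the supports are disjoint.

Section 3.2 allows arbitrary densities on any measure space. Rates in $L^1$ require some regularity, so from Section 3.3 on we work on $[0,1]^d$. For $s>0$ and $k=\lceil s\rceil-1$, let

$$\|\varphi\|_s=\max_{|\alpha|\le k}\|\partial^\alpha\varphi\|_\infty+\max_{|\alpha|=k}\sup_{x\ne y}\frac{|\partial^\alpha\varphi(x)-\partial^\alpha\varphi(y)|}{\|x-y\|_\infty^{s-k}}$$

be the Hölder norm. The notation $\|\cdot\|_1$ always means the $L^1$ norm. Let $\mathcal F$ be the set of densities with $\|p\|_s\le L$. It is convex and compact in the supremum norm. For $\varepsilon\in(0,\frac12]$ and $w\in[0,1]$, define

$$\Theta(\varepsilon,w)=\{(\pi,p^+,p^-):\ 1-\varepsilon\le\pi\le1,\ \ p^\pm\in\mathcal F,\ \ \omega(p^+,p^-)\le w\}.$$

Throughout,

$$r=\frac{s}{2s+d},\qquad \rho=\frac{s}{s+d},$$

and $\lesssim$ and $\asymp$ hide constants that depend only on $s,d,L$.

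### 3.2. Learning the Normal-data Distribution with the Mixture Objective

Let $\hat m,\hat p^+,\hat p^-$ be any densities used in place of $m,p^+,p^-$. We call these inputs *exact* if they equal the true densities. For weights $\lambda,\beta\in[0,1)$ and a flipping probability $\gamma\in[0,1)$, the objective of (Lv et al., 2024) minimizes $D_f(P\|Q)=\int Qf(P/Q)$ over densities $p_g$, where

$$\begin{aligned}P&=(1-\gamma)[(1-\lambda)\hat m+\lambda\hat p^+]+\gamma\hat p^-,\\ Q&=(1-\gamma)[(1-\beta)p_g+\beta\hat p^-]+\gamma\hat p^+.\end{aligned}$$

The integrand is defined by its usual limits where $P$ or $Q$ vanishes. Put

$$A=(1-\gamma)(1-\lambda)(1-\pi)+\gamma,\qquad B=(1-\gamma)\beta,\qquad \mu=(1-\gamma)(1-\beta).$$

**Theorem 3.1.** *Let $f:(0,\infty)\to\mathbb R$ be strictly convex. If the objective is finite for some $p_g$, then it has a unique minimizer $\hat p_g$. This is always the case for exact inputs with $0<\pi<1$.*

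*(i) If $B>A$, then*

$$\|\hat p_g-p^+\|_1\le\frac2\mu\Big[\|\hat m-m\|_1+(\lambda+\gamma)\|\hat p^+-p^+\|_1+2\,\omega(p^+,p^-)+\Big(2B+\frac{AB}{B-A}\Big)H^2(\hat p^-,p^-)\Big].$$

*(ii) For exact inputs and $0<\pi<1$, we have $\hat p_g=p^+$ if and only if one of the following holds: $A=B$; or $p^+=p^-$; or $B>A$ and $p^-/p^+$ is a.e. constant on $\{p^+>0\}$.*

*(iii) Let $\varphi_1,\varphi_2$ be densities with disjoint supports, and let $p^+=(1-w)\varphi_1+w\varphi_2$ and $p^-=\varphi_2$ with $0<w<1$. For exact inputs, $0<\pi<1$ and $B>A$,*

$$\|\hat p_g-p^+\|_1\ge2\min\{w,(B-A)(1-w)\}.$$

With exact inputs and disjoint supports, the right side of (i) is zero. This gives Theorems 3.1 and 3.2 of (Lv et al., 2024) for every strictly convex $f$, under a weaker condition on the weights when $\gamma>0$.

To see why the anomaly dataset may be small, note that its Hellinger error enters (i) *squared*. When $B>A$, the objective subtracts more anomalous mass than is present, so a moderate relative error in $\hat p^-$ does no harm. Under overlap, the same over-subtraction removes normal mass, which causes the bias in (iii). The proof is in Appendix A.

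### 3.3. Removing the Bias with Small Normal and Anomaly Datasets

By Theorem 3.1(ii), avoiding the bias in general requires $A=B$, and hence knowledge of $\pi$. We instead fit a whole triple $\theta'=(\pi',q^+,q^-)$, with mixture $m'=\pi'q^++(1-\pi')q^-$, and test it against each dataset separately.

Let $\mathcal J_j$ be the partition of $[0,1]^d$ into $2^{jd}$ dyadic cubes. For a dataset $\mathcal Y$ of size $n$ with empirical measure $\hat P_{\mathcal Y}$, consider least-squares discriminators $D$ that are constant on these cubes. Their best advantage against a density $q$ is

$$\Gamma_j(\mathcal Y,q)=\frac12-\min_D\Big\{\mathbb E_{\hat P_{\mathcal Y}}(D-1)^2+\mathbb E_qD^2\Big\}=\frac14\sum_{J\in\mathcal J_j}\frac{(\hat P_{\mathcal Y}(J)-q(J))^2}{\hat P_{\mathcal Y}(J)+q(J)},$$

with $0/0=0$. Overfitting alone can produce an advantage of order $2^{jd}/n$, so we normalize:

$$T(\mathcal Y,q)=\max_{j\ge0:\ 2^{jd}\le n}\ n2^{-jd}\,\Gamma_j(\mathcal Y,q),$$

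with $T=0$ if $n=0$.

Let $\tilde m$ and $\tilde p$ minimize $T(\mathcal X,\cdot)$ and $T(\mathcal X^-,\cdot)$ over $\mathcal F$, and put $\hat S=\{\tilde p>\tilde m\}$. The score of a candidate is

$$V(\theta')=\max\Big\{1,\ T(\mathcal X,m'),\ T(\mathcal X^+,q^+),\ T(\mathcal X^-,q^-),\ M\big(\hat P_{\mathcal X^+}(\hat S)-q^+(\hat S)\big)^2\Big\},$$

where the last entry is omitted if $M=0$. For $\delta\in(0,1)$, we select the candidate of least overlap among those that no discriminator rejects:

$$(\hat\pi,\hat q^+,\hat q^-)\in\arg\min\big\{\omega(q^+,q^-):\ \theta'\in\Theta(\varepsilon,1),\ V(\theta')\le\log(8/\delta)\big\}. \tag{2}$$

If the feasible set is empty, the output is arbitrary. All minima exist by compactness. The data enter only through finitely many counts, so any fixed tie-breaking rule is measurable.

Define $R=R_0+R_1+R_2+R_3+R_4$ by

$$\begin{aligned}
R_0&=N^{-r}, & R_1&=\varepsilon\,(1+K+\varepsilon M)^{-\rho},\\
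R_2&=\varepsilon\min\big\{w,\ (1+K/w+\varepsilon^2M)^{-r}\big\}, & R_3&=\min\big\{w,\ \varepsilon(1+K+\varepsilon^2M/w)^{-r}\big\},\\
R_4&=\min\big\{\varepsilon,\ w,\ \sqrt{w/M}\big\}.
\end{aligned}$$

We set $R_2=R_3=R_4=0$ if $w=0$, and otherwise $\sqrt{w/M}=\infty$ if $M=0$.

**Theorem 3.2 (main result).** *For every $s>0$ and $d\ge1$ there is $L_0\ge1$ such that, for $L\ge L_0$, there are constants $c,C>0$ depending only on $s,d,L$ with the following properties. They hold for all $N\ge1$, $0\le M\le N$, $K\ge0$, $\varepsilon\in(0,\frac12]$ and $w\in[0,1]$.*

*(i) Under every $\theta\in\Theta(\varepsilon,w)$, the estimator (2), which uses neither $\pi$ nor $w$, satisfies*

$$\|\hat q^+-p^+\|_1\le C\log(8/\delta)\,R$$

*with probability at least $1-\delta$.*

*(ii) For every estimator $\hat p$, there is $\theta\in\Theta(\varepsilon,w)$ under which $\|\hat p-p^+\|_1\ge cR$ with probability at least $1/4$.*

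*(iii) The minimax risk is*

$$\inf_{\hat p}\ \sup_{\theta\in\Theta(\varepsilon,w)}\mathbb E_\theta\|\hat p-p^+\|_1\asymp R.$$

To understand the rate, consider two triples with the same mixture. They differ by a transfer of mass between the two classes. At each location, this transfer can be checked against the class that is locally rare, and the rare class has total mass at most $w$. On a partition into $b$ cells, $n$ samples determine such a mass to within $\sqrt{wb/n}+b/n$, in place of the usual $\sqrt{b/n}$.

Each term reflects a separate obstruction:

- $R_0$ is the error that remains even if $\mathcal X$ is clean.
- $R_1$ comes from small components that contain no labeled sample.
- $R_2$ comes from anomalous mass hidden in the normal region.
- $R_3$ comes from normal mass hidden in the anomalous region.
- $R_4$ is the cost of not knowing $\pi$.

The proof is in Appendix B.

**Disjoint supports.** For $w=0$, the rate is $N^{-r}+\varepsilon(1+K+\varepsilon M)^{-\rho}$. The clean samples enter with the faster exponent $\rho>r$, and one labeled anomaly is worth $1/\varepsilon$ labeled normal samples.

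**Equal clean datasets.** Fix $\varepsilon$ and let $M=K=n\ge1$. Then $R_2$ and $R_3$ are of order $\min\{w,(w/n)^r\}$, and $R_4\le(w/n)^r$. Moreover, $w<(w/n)^r$ implies $(w/n)^r<n^{-\rho}$. This gives (1). In particular, the error tends to zero for every overlap, in contrast with Theorem 3.1(iii).

**The contamination bound.** Like (Lv et al., 2024), we use an upper bound $\varepsilon$ on the contamination. No estimator can adapt to both $\varepsilon$ and $w$ for all sample sizes. Indeed, take $M=0$ and smooth $\varphi_1,\varphi_2$ with disjoint supports. The uncontaminated triple $(1,\frac{\varphi_1+\varphi_2}2,\varphi_2)$ and the disjoint triple $(\frac12,\varphi_1,\varphi_2)$ generate identically distributed data. Their normal densities are at distance one, although the rate attached to each tends to zero as $N,K\to\infty$.

### 3.4. Handling Anomaly Types Missing from $\mathcal X^-$

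Suppose now that

$$m=\pi p^++e_cp_c+e_up_u,\qquad \pi=1-e_c-e_u,$$

where $\mathcal X^-$ is drawn from the collected type $p_c$ and the type $p_u$ is never labeled. Under disjoint supports, Theorem 3.3 of (Lv et al., 2024) shows that their optimal generator retains a fixed share of $p_u$.

For $\varepsilon_c,\varepsilon_u\in(0,\frac14]$, let $\Theta_u$ be the set of these models with

$$0\le e_c\le\varepsilon_c,\quad 0\le e_u\le\varepsilon_u,\quad p^+,p_c,p_u\in\mathcal F,\quad \omega(p^+,p_c)=\omega(p^+,p_u)=0.$$

The two anomaly types may overlap each other.

**Theorem 3.3.** *For $L\ge L_0$, $N\ge1$, $0\le M\le N$ and $K\ge0$,*

$$\inf_{\hat p}\sup_{\theta\in\Theta_u}\mathbb E_\theta\|\hat p-p^+\|_1\asymp N^{-r}+\varepsilon_c(1+K+\varepsilon_cM)^{-\rho}+\varepsilon_u(1+\varepsilon_uM)^{-\rho}.$$

Unseen anomalies can therefore be removed, again with the fast exponent. They reveal themselves as regions where $\mathcal X$ has mass but $\mathcal X^+$ has no samples. The proof is in Appendix C.

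### 3.5. Detection

Suppose an estimate $q$ satisfies $\|q-p^+\|_1\le2t\le\alpha$. Choose a set of smallest volume among those with $q$-mass at least $1-\alpha+t$, and flag all points outside it. Since $q$ and $p^+$ differ by at most $t$ on every set, the false-alarm probability is at most $\alpha$. For the same reason, the accepted volume is no larger than that of any detector with false-alarm probability at most $\alpha-2t$.

## 4. Conclusion

In this paper, we studied how accurately the normal-data distribution can be learned from one contaminated and two clean datasets. The recovery theorem of (Lv et al., 2024) extends to an error bound for all strictly convex divergences, but its objective can be biased under overlap. Selecting the least-overlapping model that passes least-squares discriminators at every resolution removes this bias and is minimax optimal over Hölder classes. We also found the optimal rate with unseen anomaly types under disjoint supports. Efficient computation, and unseen types that overlap the normal data, remain open.

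## A. Proof of Theorem 3.1

**The minimizer.** We include a proof of the formula of (Tolstikhin et al., 2017), in order to cover uniqueness and non-differentiable $f$.

Put $\nu=B\hat p^-+\gamma\hat p^+$, so that $Q=\mu p_g+\nu$ ranges over all densities with $Q\ge\nu$. The continuous function $c\mapsto\int\max(cP,\nu)$ equals $1-\mu<1$ at $c=0$ and is at least $1$ at $c=1$. Hence it equals $1$ at some $c\in(0,1]$.

The function $\tilde f(v)=vf(1/v)$ is strictly convex. Let $\zeta$ be a subgradient of it at $c$, and minimize $Qf(P/Q)-\zeta Q$ pointwise over $Q\ge\nu$.

- Where $P>0$, this expression is $P[\tilde f(Q/P)-\zeta Q/P]$. It decreases strictly up to $Q=cP$ and increases strictly afterwards.
- Where $P=0$, it is $(f(0+)-\zeta)Q$, and $f(0+)=\lim_{v\to\infty}\tilde f(v)/v>\zeta$.

In both cases $\max(cP,\nu)$ is a minimizer, and it is the only one if the minimum is finite. Since $\int\zeta Q=\zeta$ for every density $Q$, the unique minimizer of the objective is

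$$\hat p_g=(cP-\nu)_+/\mu. \tag{3}$$

This argument applies to any $c>0$ for which $\max(cP,\nu)$ integrates to one.

For exact inputs and $0<\pi<1$, we have $P=(1-A)p^++Ap^-$ with $0<A<1$. Then $\max(cP,\nu)$ lies between two positive multiples of $P$, so the minimum is finite.

**Part (i).** Expanding gives

$$cP-\nu=c(1-\gamma)(1-\lambda)\hat m+\big(c(1-\gamma)\lambda-\gamma\big)\hat p^+-(B-c\gamma)\hat p^-.$$

Replacing $\hat m,\hat p^+$ by $m,p^+$ changes this function in $L^1$ by at most $\|\hat m-m\|_1+(\lambda+\gamma)\|\hat p^+-p^+\|_1$. The result is $tp^++z$, where

$$t=c(1-A)-\gamma\le1,\qquad z=c(A-\gamma)p^--(B-c\gamma)\hat p^-.$$

With $z_-=\max(-z,0)$, we have pointwise

$$|(tp^++z)_+-t_+p^+|\le z_++\min(p^+,z_-).$$

For $0\le a<b$ and $x,y\ge0$, completing the square gives $ax-by\le\frac{ab}{b-a}(\sqrt x-\sqrt y)^2$. Taking $a=A-\gamma$ and $b=B-\gamma$, and using $c\le1$, we get

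$$\int z_+\le\frac{AB}{B-A}H^2(\hat p^-,p^-).$$

Also $z_-\le B\hat p^-\le2Bp^-+2B(\sqrt{\hat p^-}-\sqrt{p^-})^2$, so

$$\int\min(p^+,z_-)\le2\omega(p^+,p^-)+2BH^2(\hat p^-,p^-).$$

Thus $\|\mu\hat p_g-t_+p^+\|_1$ is at most the bracket in (i). By integration, so is $|\mu-t_+|$. The triangle inequality gives (i).

**Part (ii).** Let $Q^+=(1-B)p^++Bp^-=\mu p^++\nu$. By (3), recovery holds if and only if $Q^+=\max(cP,\nu)$ for some $c>0$. This is equivalent to

$$\big(1-B-c(1-A)\big)p^+=(cA-B)p^-\ \text{ on }\{p^+>0\},\qquad cAp^-\le Bp^-\ \text{ on }\{p^+=0\}.$$

If $A=B$ or $p^+=p^-$, then $c=1$ works.

Suppose neither holds. If $cA=B$, the first condition forces $c=1$ and $A=B$, which is excluded. The first condition therefore says that $p^-=\kappa p^+$ on $\{p^+>0\}$ for a constant $\kappa$, and that

$$c=\frac{1-B(1-\kappa)}{1-A(1-\kappa)}.$$

Since $p^+\ne p^-$, we have $\kappa<1$, so $p^-$ has mass on $\{p^+=0\}$. The second condition then reads $cA\le B$. For this value of $c$, it is equivalent to $A\le B$.

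**Part (iii).** By (3), $\hat p_g=(xp^+-yp^-)_+$ for a constant $x$ and $y=(B-cA)/\mu\ge B-A$. If $xw\le y$, then $\hat p_g=\varphi_1$ and the error is $2w$. Otherwise $\hat p_g=xp^+-yp^-$ with $x=1+y$, and the error is $y\|p^+-p^-\|_1=2y(1-w)$. □

## B. Proof of Theorem 3.2

### B.1. Three Lemmas

**Lemma B.1.** *Under any $\theta\in\Theta(\varepsilon,1)$, we have $\mathbb P(V(\theta)>\tau)\le8e^{-\tau}$ for all $\tau\ge1$. Hence $\mathbb EV(\theta)\le4$.*

*Proof.* Let $H_j$ denote the Hellinger distance between vectors of cell probabilities on $\mathcal J_j$. For $x,y\ge0$,

$$(\sqrt x-\sqrt y)^2\le\frac{(x-y)^2}{x+y}\le2(\sqrt x-\sqrt y)^2.$$

Therefore

$$\tfrac14H_j^2(\hat P_{\mathcal Y},q)\le\Gamma_j(\mathcal Y,q)\le\tfrac12H_j^2(\hat P_{\mathcal Y},q). \tag{4}$$

We use Theorem I.3 of (Agrawal, 2020). It states that the empirical distribution $\hat P$ of $n$ samples from a distribution $P$ on $b$ points satisfies

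$$\mathbb E\exp\big(xn\,\mathrm{KL}(\hat P\|P)\big)\le(1-x)^{-(b-1)}\qquad(0\le x<1).$$

Take $x=1/2$ and $b=2^{jd}$, and use $H^2\le\mathrm{KL}$. For $\mathcal Y$ drawn from $p$, this gives

$$\mathbb P\big(n\Gamma_j(\mathcal Y,p)>\tau b\big)\le\tfrac12(2e^{-\tau})^b.$$

We may assume $\tau\ge\log4$, since the claim is trivial otherwise. Summing over $b\ge1$ gives $\mathbb P(T(\mathcal Y,p)>\tau)\le2e^{-\tau}$ for each of the three datasets.

The set $\hat S$ is independent of $\mathcal X^+$. By Hoeffding's inequality, the last entry of $V(\theta)$ exceeds $\tau$ with probability at most $2e^{-2\tau}$. A union bound finishes the proof. □

The next lemma is a Remez-type statement. It explains why piecewise constant discriminators suffice at every smoothness.

**Lemma B.2.** *There are $j_0\in\mathbb N$ and $C_1\ge1$, depending only on $s,d$, with the following property. For any dyadic cube $J$ of side $h$ and any five functions $\varphi_i$ of finite Hölder norm, there is a dyadic subcube $J'\subset J$ of side $2^{-j_0}h$ such that*

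$$\sup_J|\varphi_i|\le C_1\Big(\inf_{J'}|\varphi_i|+\|\varphi_i\|_sh^s\Big)\qquad(i=1,\dots,5). \tag{5}$$

*Consequently, for $h=2^{-j}$,*

$$\|\varphi\|_1\lesssim\|\varphi\|_sh^s+\sum_{J\in\mathcal J_{j+j_0}}|\varphi(J)|. \tag{6}$$

*Proof.* On $J$, the function $\varphi_i$ is within $O(\|\varphi_i\|_sh^s)$ of its Taylor polynomial $P_i$ of degree at most $k$. It suffices to find $J'$ on which every $|P_i|$ is at least a constant multiple of $\sup_J|P_i|$.

Rescale $J$ to the unit cube and normalize each $P_i$ to supremum norm one, replacing zero polynomials by $1$. A product of nonzero polynomials is nonzero. By compactness, $\prod_iP_i$ therefore has supremum norm at least some $c_0(s,d)>0$, and its Lipschitz constant is bounded in terms of $s,d$.

Hence $|\prod_iP_i|\ge c_0/2$ on some dyadic subcube of a fixed side $2^{-j_0}$. Every factor has modulus at most one, so every factor has modulus at least $c_0/2$ there. This proves (5).

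For (6), note that a continuous function with $\inf_{J'}|\varphi|>0$ has constant sign on $J'$. Thus $\mathrm{vol}(J')\inf_{J'}|\varphi|\le|\varphi(J')|$ in all cases. Multiply (5) by $h^d$ and sum over $J\in\mathcal J_j$. □

**Lemma B.3.** *Let $\mathcal Y$ have size $n$, let $\tau\ge1$, and let $p,q\in\mathcal F$ satisfy $T(\mathcal Y,p),T(\mathcal Y,q)\le\tau$. Then*

$$\|p-q\|_1\lesssim\tau(1+n)^{-r}. \tag{7}$$

*If $n\ge1$, put $\delta_j=4\sqrt{\tau2^{jd}/n}$. For every $j\ge0$ and every union $U$ of cubes in $\mathcal J_j$,*

$$\big|\sqrt{p(U)}-\sqrt{q(U)}\big|\le\delta_j,\qquad\sum_{J\in\mathcal J_j}|p(J)-q(J)|\le2\delta_j. \tag{8}$$

*In particular,*

$$-2\delta_j\sqrt{p(U)}\le q(U)-p(U)\le2\delta_j\sqrt{p(U)}+\delta_j^2. \tag{9}$$

*Proof.* If $2^{jd}\le n$, then (4) and the triangle inequality give $H_j(p,q)\le\delta_j$. If $2^{jd}>n$, the same bound holds because $H_j^2\le2$.

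The reverse triangle inequality in $\ell^2$ and the Cauchy–Schwarz inequality now give (8), and (9) follows. By (6), $\|p-q\|_1\lesssim h^s+\sqrt{\tau h^{-d}/n}$. Taking a dyadic $h\asymp n^{-1/(2s+d)}$ proves (7) for $n\ge1$. The case $n=0$ is trivial. □

### B.2. The Upper Bounds

The upper bounds follow from a deterministic statement.

**Proposition B.4.** *Let $\theta=(\pi,p^+,p^-)$ and $\theta'=(\pi',q^+,q^-)$ belong to $\Theta(\varepsilon,w)$, with $V(\theta),V(\theta')\le\tau$. Then $\|p^+-q^+\|_1\lesssim\tau R$.*

*Proof.* Write $e=1-\pi$, $e'=1-\pi'$ and

$$E=\|p^+-q^+\|_1,\qquad \eta=\|m-m'\|_1,\qquad g=ep^--e'q^-,\qquad\Delta=e-e'=\int g.$$

By (7), $\eta\lesssim\tau N^{-r}$. Also $\|g\|_s\le2\varepsilon L$ and $|\Delta|\le\min\{\varepsilon,\|g\|_1\}$. Direct expansion gives

$$g=e'(p^--q^-)+\Delta p^-, \tag{10}$$

$$g=\pi'q^+-\pi p^++(m-m')=\pi'(q^+-p^+)+\Delta p^++(m-m'). \tag{11}$$

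Since $\pi'\ge1/2$, equation (11) implies

$$E\le4\|g\|_1+2\eta. \tag{12}$$

We prove three bounds on $E$ and then combine them.

**Step 1: using the normal dataset.** We claim that

$$E\lesssim\tau\big[N^{-r}+\varepsilon(1+\varepsilon^2M)^{-r}\big]. \tag{13}$$

Let

$$G=(p^+-q^+)-(m-m')=e(p^+-p^-)-e'(q^+-q^-).$$

Then $E\le\eta+\|G\|_1$, $\|G\|_1\le4\varepsilon$ and $\|G\|_s\le4\varepsilon L$. This proves (13) when $\varepsilon^2M\le1$. Otherwise, (6) and (8) give

$$\|G\|_1\lesssim\varepsilon h^s+\eta+\sqrt{\tau h^{-d}/M},$$

and we take a dyadic $h\asymp(\varepsilon^2M)^{-1/(2s+d)}$.

**Step 2: using the anomaly dataset for the shape and the normal dataset for the proportion.** We claim that, for $M\ge1$,

$$E\lesssim\tau\big[N^{-r}+\varepsilon(1+K)^{-r}+\sqrt{w/M}+1/M\big]. \tag{14}$$

Put $u=p^--p^+$ and $F=\eta+\varepsilon\|p^--q^-\|_1$. By (7), $F\lesssim\tau[N^{-r}+\varepsilon(1+K)^{-r}]$. Equations (10) and (11) give $\|\pi'(q^+-p^+)-\Delta u\|_1\le F$. Hence, for every measurable set $U$,

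$$E\le2F+2|\Delta|\,\|u\|_1,\qquad|\Delta u(U)|\le F+|q^+(U)-p^+(U)|. \tag{15}$$

The density $p^-$ takes a value at least one, and $\mathcal F$ is equicontinuous. So $p^-\ge1/2$ on some dyadic cube $J_0$ whose volume $v_0$ depends only on $s,d,L$. Since $p^+\le L$, we have $p^+\le2L\min(p^+,p^-)$ on $J_0$, and thus $p^+(J_0)\le2Lw$.

Suppose $w\le v_0/(8L)$. Then $u(J_0)\ge v_0/4$. Using (15) with $U=J_0$, and then (9), we get

$$|\Delta|\lesssim F+\tau\big(\sqrt{w/M}+1/M\big).$$

This proves (14) in this case.

Suppose $w>v_0/(8L)$. We have $\pi u=p^--m$ and $\int u=0$. On the symmetric difference of $\{u>0\}$ and $\hat S$, we have $|\pi u|\le|\pi u-(\tilde p-\tilde m)|$. Therefore

$$\tfrac\pi2\|u\|_1\le\pi u(\hat S)+\|\tilde p-p^-\|_1+\|\tilde m-m\|_1.$$

By their definitions, $\tilde p$ and $\tilde m$ have $T$-values at most $\tau$, so (7) bounds the last two terms. The last entry of $V$ gives $|q^+(\hat S)-p^+(\hat S)|\le2\sqrt{\tau/M}$. Multiplying the display by $|\Delta|\le\varepsilon$ and using (15), we obtain

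$$|\Delta|\,\|u\|_1\lesssim\tau\big[N^{-r}+\varepsilon(1+K)^{-r}+M^{-1/2}\big].$$

Since $w\gtrsim1$, this proves (14).

**Step 3: using the locally rare class.** We claim that there is $w_0=w_0(s,d,L)\in(0,1]$ with the following property. Let $w\le w_0$ and $h=2^{-j}$. Suppose that

- **(a)** $w\le h^s$ or $w\le Kh^{2s+d}$,

and that at least one of the following holds:

- **(b)** $\max\{w,\varepsilon h^s\}\le\varepsilon^2Mh^{2s+d}$;
- **(b′)** $w\le\varepsilon h^s$ and $Kh^{s+d}\ge1$.

Then

$$E\lesssim\tau\big[N^{-r}+\varepsilon h^s\big]. \tag{16}$$

For each $J\in\mathcal J_j$, choose $J'$ by Lemma B.2 for the five functions $g,p^+,p^-,q^+,q^-$. Put $\Lambda=8C_1L$. Let $W$ be the union of those $J'$ on which $g\ge\Lambda\varepsilon h^s$ throughout, and let $\overline W$ be the union of those on which $g\le-\Lambda\varepsilon h^s$ throughout. On every other $J'$ we have $\inf_{J'}|g|<\Lambda\varepsilon h^s$. Thus (5) gives

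$$\|g\|_1\lesssim\varepsilon h^s+g(W)+|g(\overline W)|. \tag{17}$$

Exchanging $\theta$ and $\theta'$ exchanges $W$ and $\overline W$, so it suffices to bound $g(W)$.

Fix $J'\subset W$ and let $t=\inf_{J'}p^-$. Since $g\le\varepsilon p^-$, we have $t\ge\Lambda h^s\ge Lh^s$. Hence (5) yields

$$t\le p^-\le2C_1t\quad\text{on }J'. \tag{18}$$

*Suppose (b) holds.* Assign $J'$ to $U_1$ if $\inf_{J'}p^+\ge t$, and to $U_2$ otherwise. In the first case, (18) gives $p^-\le2C_1\min(p^+,p^-)$ on $J'$. In the second, (5) gives $p^+\le2C_1t\le2C_1p^-$, so $p^+\le2C_1\min(p^+,p^-)$ on $J'$. Therefore

$$p^-(U_1)\le2C_1w,\qquad p^+(U_2)\le2C_1w.$$

If $w\le h^s$, then $g(U_1)\le\varepsilon p^-(U_1)\lesssim\varepsilon h^s$. Otherwise $w\le Kh^{2s+d}$ by (a), and (10) with the left inequality in (9) gives

$$g(U_1)\lesssim\varepsilon\sqrt{\tau wh^{-d}/K}+w|\Delta|\le\tau\varepsilon h^s+w|\Delta|.$$

For $U_2$, equation (11), the right inequality in (9) and condition (b) give

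$$g(U_2)\lesssim\sqrt{\tau wh^{-d}/M}+\tau h^{-d}/M+w|\Delta|+\eta\lesssim\tau\varepsilon h^s+w|\Delta|+\eta.$$

*Suppose (b′) holds.* Assign $J'$ to $U_3$ if $q^-(J')\le p^-(J')/4$, and to $U_4$ otherwise. Then

$$\sqrt{p^-(U_3)}\le2\big(\sqrt{p^-(U_3)}-\sqrt{q^-(U_3)}\big),$$

so (8) gives

$$g(U_3)\le\varepsilon p^-(U_3)\lesssim\varepsilon\tau h^{-d}/K\le\tau\varepsilon h^s.$$

For $J'\subset U_4$, inequality (5) and $C_1Lh^s\le t/8$ give

$$t/4\le\sup_Jq^-\le C_1\inf_{J'}q^-+t/8.$$

Together with (18), this implies $g\le p^-\le16C_1^2q^-$ on $J'$. Also $g\le q^++|m-m'|$ by (11). Consequently,

$$g\le16C_1^2\min(q^+,q^-)+|m-m'|\quad\text{on }U_4.$$

Since $\theta'$ has overlap at most $w$, we get $g(U_4)\lesssim w+\eta\le\varepsilon h^s+\eta$.

In both cases, (17) and $|\Delta|\le\|g\|_1$ give

$$\|g\|_1\le C_2\big(\tau\varepsilon h^s+\eta+w\|g\|_1\big)$$

for some $C_2=C_2(s,d,L)\ge1$. Take $w_0=1/(2C_2)$ and absorb the last term. Then (12) proves (16).

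**Step 4: combining the bounds.** Let $R'=R_1+R_2+R_3+R_4>0$. If $3R'>\varepsilon$, then (13) already gives $E\lesssim\tau R$.

Otherwise, let $h\le1$ be the smallest number of the form $2^{-j}$ with $\varepsilon h^s\ge3R'$. Then $\varepsilon h^s\asymp R'$, so it suffices to prove (16) for this $h$. Each of $R_1,\dots,R_4$ is at most $\varepsilon h^s/3$. Since $r,\rho<1$ and $h\le1$, these four inequalities imply, respectively:

1. $Kh^{s+d}\ge1$ or $\varepsilon Mh^{s+d}\ge1$.
2. $w\le h^s$, or $Kh^{2s+d}\ge w$, or $\varepsilon^2Mh^{2s+d}\ge1$.
3. $w\le\varepsilon h^s$, or $Kh^{2s+d}\ge1$, or $\varepsilon^2Mh^{2s+d}\ge w$.
4. $w\le\varepsilon h^s$ or $\sqrt{w/M}\le\varepsilon h^s$.

If $\varepsilon^2Mh^{2s+d}\ge w_0$, then (13) gives (16). If $\varepsilon h^s\ge w_0$, then (16) follows from $E\le2$. We may therefore assume that both quantities are below $w_0$. Statement 2 then gives (a).

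Suppose $w\le\varepsilon h^s$. Then $w\le w_0$, and statement 1 gives (b′) or (b). So Step 3 applies.

Suppose $w>\varepsilon h^s$. Statement 4 gives $M\ge1$ and $\sqrt{w/M}\le\varepsilon h^s$, and hence $1/M\le\varepsilon^2h^{2s}/w\le\varepsilon h^s$. If $Kh^{2s+d}\ge1$, then (14) gives (16). If not, statement 3 gives $w\le\varepsilon^2Mh^{2s+d}<w_0$. Then (b) holds and Step 3 applies. □

**Proof of Theorem 3.2(i).** By Lemma B.1, the true $\theta$ is feasible in (2) with probability at least $1-\delta$. On this event, the selected triple has overlap at most $\omega(p^+,p^-)\le w$. Apply Proposition B.4 with $\tau=\log(8/\delta)$. □

**Proof of the upper bound in Theorem 3.2(iii).** Let $\theta'$ minimize $V$ over $\Theta(\varepsilon,w)$. Apply Proposition B.4 with $\tau=V(\theta)$, and use $\mathbb EV(\theta)\le4$. □

### B.3. The Lower Bounds

Since $R\le5\max_iR_i$, it suffices to prove part (ii) for each nonzero $R_i$ separately. The lower bound in part (iii) then follows.

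**Assouad's argument.** Let $\theta_\sigma$, $\sigma\in\{0,1\}^n$, be triples in $\Theta(\varepsilon,w)$, and let $d_H$ be the Hamming distance. Suppose that

$$\|p^+_\sigma-p^+_{\sigma'}\|_1\ge2b\,d_H(\sigma,\sigma')/n$$

for all $\sigma,\sigma'$. Suppose also that every neighboring pair satisfies

$$NH^2(m_\sigma,m_{\sigma'})+MH^2(p^+_\sigma,p^+_{\sigma'})+KH^2(p^-_\sigma,p^-_{\sigma'})\le\tfrac1{16}. \tag{19}$$

Then every estimator has error at least $b/6$ with probability at least $1/4$ under some $\theta_\sigma$.

To see this, note that $H^2$ is subadditive over products and that total variation is at most $H$. So neighboring data laws are within $1/4$ in total variation. Let $p^+_{\hat\sigma}$ be a member of the family closest to the estimate. The error is at least $b\,d_H(\hat\sigma,\sigma)/n$. For uniform $\sigma$, each coordinate of $\hat\sigma$ is wrong with probability at least $3/8$. Thus $d_H(\hat\sigma,\sigma)/n\ge1/6$ with probability at least $(3/8-1/6)/(5/6)=1/4$.

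**Building blocks.** Fix disjoint closed cubes $Z_1,Z_2,Z_3\subset(0,1)^d$ of side $1/8$. Fix smooth densities $\varphi_1,\varphi_2$ with $\varphi_i\ge1$ on $Z_i$, whose supports are disjoint from each other and from $Z_3$.

Given one of these cubes $Z$ and an integer $\ell\ge1$, cut $Z$ into $(2\ell)^d$ equal cubes and group them into $n=(2\ell)^d/2\ge\ell^d$ pairs. A vector $\sigma\in\{0,1\}^n$ selects one cube from each pair. In each selected cube, place a rescaled copy, of mass $1/n$, of a fixed smooth density compactly supported in $(0,1)^d$. Call the resulting density $\chi_\sigma$.

Let $\bar\sigma$ be the complement of $\sigma$, and put $\xi_\sigma=\chi_\sigma-\chi_{\bar\sigma}$, which has integral zero. For a constant $C_0(s,d)$,

$$\|\chi_\sigma\|_\infty\le C_0,\qquad\|\chi_\sigma\|_s\le C_0\ell^s,\qquad\|\xi_\sigma-\xi_{\sigma'}\|_1=2\|\chi_\sigma-\chi_{\sigma'}\|_1=\frac{4d_H(\sigma,\sigma')}n.$$

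For neighbors, $\int(\xi_\sigma-\xi_{\sigma'})^2\le8C_0/n$.

Below, $c>0$ is a sufficiently small constant depending on $s,d$, and $\kappa=\varepsilon/(1-\varepsilon)$. Thus $\varepsilon\le\kappa\le2\varepsilon\le1$. The bumps are always multiplied by coefficients of size at most $\ell^{-s}$. Hence all the densities we construct lie in $\mathcal F$ once

$$L\ge L_0:=\|\varphi_1\|_s+\|\varphi_2\|_s+2C_0.$$

We take $\pi=1-\varepsilon$ except in the construction for $R_4$.

**The term $R_1$.** Take $Z=Z_3$, $\ell=\lceil(1+K+\varepsilon M)^{1/(s+d)}\rceil$ and $v=c\ell^{-s}$. Define

$$p^+_\sigma=(1-\kappa v)\varphi_1+\kappa v\chi_{\bar\sigma},\qquad p^-_\sigma=(1-v)\varphi_2+v\chi_\sigma.$$

The overlap is zero. The mixture does not depend on $\sigma$, because $\pi\kappa=\varepsilon$ and $\chi_\sigma+\chi_{\bar\sigma}$ does not. The left side of (19) equals $2v(K+\kappa M)/n\le4c$. The argument applies with $b=\kappa v\asymp R_1$.

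**The terms $R_0$, $R_2$ and $R_3$.** Use the following families, with $\ell=\lceil(1+I)^{1/(2s+d)}\rceil$.

| Term | $Z$ | $p^+_\sigma$ | $p^-_\sigma$ | $I$ | $v$ |
|---|---|---|---|---|---|
| $R_0$ | $Z_1$ | $\varphi_1+v\xi_\sigma$ | $\varphi_2$ | $N$ | $c\ell^{-s}$ |
| $R_2$ | $Z_1$ | $\varphi_1-\kappa v\xi_\sigma$ | $(1-w)\varphi_2+w\varphi_1+v\xi_\sigma$ | $K/w+\varepsilon^2M$ | $c\min\{w,\ell^{-s}\}$ |
| $R_3$ | $Z_2$ | $(1-w)\varphi_1+w\varphi_2-\kappa v\xi_\sigma$ | $\varphi_2+v\xi_\sigma$ | $K+\varepsilon^2M/w$ | $c\min\{w/\varepsilon,\ell^{-s}\}$ |

For small $c$, each perturbed density is at least half its unperturbed value on $Z$. It is therefore at least $w/2$ on $Z$ if its formula contains $w$, and at least $1/2$ otherwise. In particular, all of these functions are densities.

The overlap is zero in the first row. In the second row, $p^+_\sigma$ is supported in the support of $\varphi_1$, where $p^-_\sigma$ has mass $w$, so the overlap is at most $w$. The third row is symmetric.

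In the last two rows, the mixture does not depend on $\sigma$. In the first row, $H^2(m_\sigma,m_{\sigma'})\le H^2(p^+_\sigma,p^+_{\sigma'})$ by convexity, and $M\le N$. Using $H^2(p,q)\le\int(p-q)^2/(p+q)$, the left side of (19) is in each row at most a constant times

$$Iv^2/n\le c^2I\ell^{-2s-d}\le c^2.$$

So (19) holds for small $c$. We may take $b=v$ in the first row and $b=\kappa v$ in the other two. Since $\ell^{-s}\asymp(1+I)^{-r}$, these values are of order $R_0$, $R_2$ and $R_3$.

**The term $R_4$.** Take $n=1$, $v=cR_4$, $t_0=w/2$ and $t_1=t_0+v$. For $\sigma\in\{0,1\}$, define

$$p^+_\sigma=(1-t_\sigma)\varphi_1+t_\sigma\varphi_2,\qquad p^-_\sigma=\varphi_2,\qquad\pi_\sigma=(1-\varepsilon)\frac{1-t_0}{1-t_\sigma}.$$

For $c\le1/2$, the overlap is $t_\sigma\le w$. Also $v\le\varepsilon(1-t_0)$, so $\pi_\sigma\in[1-\varepsilon,1]$.

The two mixtures give the same weight to $\varphi_1$, so they coincide. The left side of (19) is at most

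$$\frac{Mv^2}{t_0(1-t_0)}\le\frac{4Mv^2}w\le4c^2.$$

The argument applies with $b=v\asymp R_4$. This completes the proof of Theorem 3.2. □

## C. Proof of Theorem 3.3

**Upper bound.** Let $(\pi',e_c',e_u',q^+,q_c,q_u)$, with mixture $m'$, minimize

$$\max\{1,\ T(\mathcal X,m'),\ T(\mathcal X^+,q^+),\ T(\mathcal X^-,q_c)\}$$

over the compact set $\Theta_u$. Let $\tau$ be the value of this score at the true model. The proof of Lemma B.1 gives $\mathbb E\tau\le4$. Lemma B.3 applies to each of the three datasets, and in particular $\eta=\|m-m'\|_1\lesssim\tau N^{-r}$.

Put $S=\{p^+>0\}$ and $S'=\{q^+>0\}$. By continuity and zero overlap, $p_c,p_u$ vanish on $S$ and $q_c,q_u$ vanish on $S'$. Thus $\pi p^+=m\mathbf 1_S$ and $\pi'q^+=m'\mathbf 1_{S'}$. Since $\pi\ge1/2$ and $|\pi-\pi'|\le\|\pi p^+-\pi'q^+\|_1$,

$$\|p^+-q^+\|_1\le4\|\pi p^+-\pi'q^+\|_1\le4\big[\eta+m(S'\setminus S)+m'(S\setminus S')\big].$$

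By symmetry, it suffices to bound $m(S'\setminus S)=e_cp_c(S')+e_up_u(S')$.

We use the following observation. If a member of $\mathcal F$ vanishes on a nonempty open subset of a cube of side $h$, then its Taylor polynomial at a point of that subset is zero. Hence it is $O(h^s)$ on the whole cube.

Fix $i\in\{c,u\}$ and $h=2^{-j}$. Let $W$ be the union of the cubes in $\mathcal J_j$ whose interiors meet $S$. The observation gives $p_i(W)\lesssim h^s$. Also $p^+(W^c)=0$, so for $M\ge1$ inequality (8) gives $q^+(W^c)\lesssim\tau h^{-d}/M$. Moreover,

$$e_ip_i(S'\setminus W)\le m(S'\setminus W)\le\eta+q^+(W^c).$$

Therefore $e_ip_i(S')\lesssim\eta+\varepsilon_ih^s+\tau h^{-d}/M$. If $\varepsilon_iM\ge1$, take $h\asymp(\varepsilon_iM)^{-1/(s+d)}$. Otherwise use $e_ip_i(S')\le\varepsilon_i$. In both cases,

$$e_ip_i(S')\lesssim\eta+\tau\varepsilon_i(1+\varepsilon_iM)^{-\rho}. \tag{20}$$

For the collected type, let $W'$ be the union of the cubes in $\mathcal J_j$ whose interiors meet $S'$. The observation gives $q_c(W')\lesssim h^s$. For $K\ge1$, inequality (8) then gives

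$$p_c(S')\le p_c(W')\lesssim h^s+\tau h^{-d}/K.$$

Taking $h\asymp K^{-1/(s+d)}$ yields

$$e_cp_c(S')\lesssim\tau\varepsilon_c(1+K)^{-\rho}, \tag{21}$$

which is trivial for $K=0$.

Use (20) for $i=u$, and the better of (20) and (21) for $i=c$. Taking expectations proves the upper bound.

**Lower bound.** The submodel $e_u=0$ gives the first two terms, by the families for $R_0$ and $R_1$ in Appendix B.3 with $\varepsilon=\varepsilon_c$ and $p_u=p_c$.

For the third term, take $e_c=0$, $p_c=\varphi_2$ and $e_u=\varepsilon_u$. Let $(p^+,p_u)$ range over the family for $R_1$ built with $\varepsilon=\varepsilon_u$ and with $K$ replaced by $0$. These models lie in $\Theta_u$, and the law of $\mathcal X^-$ is the same under all of them. Assouad's argument therefore gives a lower bound of order $\varepsilon_u(1+\varepsilon_uM)^{-\rho}$. □
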